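\documentclass[leqno,12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\mA}{\mathbf A}
\newcommand{\mI}{\mathbf I}
\newcommand{\vu}{\mathsf u}
\newcommand{\lK}{\mathcal K}
\newcommand{\lA}{\mathcal A}
\newcommand{\lO}{\mathcal O}
\newcommand{\JJ}{\mathcal J}
\newcommand{\LL}{\mathrm L}
\newcommand{\HH}{\mathrm H}
\newcommand{\Cc}{\mathrm C^\infty_c}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Existence Proof for Hybrid Multi-State Optimal Design Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
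Erceg, Kun\v stek and Vrdoljak proved that a relaxed optimal design exists when the shape of a conducting body and the mixture of two materials inside it are optimized together, with both Dirichlet and Neumann conditions on the free boundary. We give a simpler proof of their theorem. It rests on two descriptions of the variational space: by an integral identity that passes to weak limits, and as the sum of $\HH^1_0$ and a space of test functions common to all admissible domains. The states and their gradients can then be extended by zero, and a single argument treats all boundary conditions. Uniform extension operators, convergence of the Dirichlet parts of the boundaries, and density theorems for partially vanishing traces are not needed.
\end{abstract}

\section{Introduction}

An optimal design problem often has no solution, because ever finer geometries keep lowering the cost. When two materials are to be arranged in a given body, existence is restored by admitting composites, following Murat and Tartar \cite{MT85}; see also \cite{All02,Tar09}. When the unknown is the body itself, it is restored by a uniform cone condition, following Chenais \cite{Chenais}; see also \cite{HP18}. For pure Dirichlet conditions, simultaneous variation of the operator and the domain was studied by Dal Maso and Murat \cite{DM04}.

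Erceg, Kun\v stek and Vrdoljak \cite{EKV} combined the two remedies. Their main result \cite[Theorem 2.9]{EKV} gives an optimal domain and an optimal composite when the free boundary has both a Dirichlet and a Neumann part. The compactness of the designs is classical. The difficulty is to show that the states converge to the solution of the right boundary value problem.

The proof in \cite{EKV}, the only one we know of, extends the states to $\HH^1$ functions on a fixed set. It uses the uniform extension operators of Chenais, first to prove a uniform Poincar\'e inequality and then to obtain compactness. These operators do not respect the moving Dirichlet condition, so they are glued to the zero extension by a quadratic partition of unity. Test functions are supplied by the density theorem of Bernard \cite{Bern}, together with a proof that the moving Dirichlet parts converge in the Hausdorff sense. The passage to the limit is completed by an estimate in a boundary layer.

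The present proof avoids the uniform extension, the gluing, the density theorem, the convergence of the Dirichlet parts and the boundary layer. Their place is taken by two elementary observations, which form Lemma \ref{lem:W}. First, the Dirichlet condition is equivalent to an integral identity whose test fields do not depend on the domain, so it is inherited by weak limits. Second, every test function is the sum of an $\HH^1_0$ function and a function that is admissible on \emph{all} competing domains, so the equation is inherited as well. The only uniform inequality required is Sobolev's, which follows by integration over a cone.

Several ingredients are borrowed. Extending the pair $(u,\nabla u)$ by zero is customary for Neumann problems \cite{DEP03}. That a uniform Sobolev inequality then gives strong compactness is known; see \cite[Remark 2.10]{FR22} and \cite[Theorem 3.8]{EKM24}. Detecting a vanishing trace by Green's formula is classical, and so is each of our two kinds of test functions, for the pure Dirichlet and the pure Neumann problem respectively \cite[Chapter 3]{HP18}. The two observations above correspond to the two conditions of Mosco convergence \cite{Mosco}. A cut-off separating the two parts of the free boundary already occurs in \cite{EKV}, where it acts on the states; here it acts on one test function on the limit domain. The first and last steps of our proof, which are the routine parts of the direct method, follow \cite{EKV}.

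The problem is the following. A body $\Omega$, contained in a given set $D\subset\R^d$, has conductivity $\mA$. Its boundary is the disjoint union of a prescribed part $\Gamma_0$ and two free parts $\Gamma_1,\Gamma_2$. Given $f_1,\dots,f_m\in\LL^2(D)$, the state $\vu=(u_1,\dots,u_m)$ solves
\begin{equation}\label{state}
\left\{\begin{array}{rl}
-\dv(\mA\nabla u_i)=f_i&\text{ in }\Omega\\
u_i=h_i&\text{ on }\Gamma_0\\
u_i=0&\text{ on }\Gamma_1\\
\mA\nabla u_i\cdot\nu=0&\text{ on }\Gamma_2,
\end{array}\right.
\end{equation}
where $\nu$ is the outer unit normal. The body is a mixture of two isotropic phases with conductivities $\alpha<\beta$, and $\theta(x)\in[0,1]$ is the local proportion of the first one. With the amounts of both phases prescribed, one minimizes
\begin{equation}\label{cost}
\JJ(\Omega,\theta,\mA)=\int_\Omega\theta\,g_\alpha(x,\vu)+(1-\theta)\,g_\beta(x,\vu)\,dx .
\end{equation}

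Subsection \ref{sec:prep} lists the assumptions and the two classical compactness results that we share with \cite{EKV}. Subsection \ref{sec:spaces} contains three short lemmas. The existence theorem is proved in Subsection \ref{sec:gen}, and Subsection \ref{sec:rem} comments on its hypotheses and special cases.

\section{Relaxation}

\subsection{Preparation}\label{sec:prep}

For $\theta\in[0,1]$, let $\lK(\theta)$ be the set of effective conductivities of all mixtures of the two phases in proportions $\theta$ and $1-\theta$ (the G-closure, \cite[Subsection 2.1.2]{All02}). It is a nonempty set of symmetric matrices with eigenvalues in $[\alpha,\beta]$, and $\lK(0)=\{\beta\mI\}$.

The open cone with vertex $y$, unit axis $\xi$, and height and half-angle $\eps$ is
\[
C(y,\xi,\eps)=\bigl\{z\in B(y,\eps):(z-y)\cdot\xi>|z-y|\cos\eps\bigr\}.
\]
An open set $\Omega$ has the \emph{$\eps$-cone property} if for each $x\in\partial\Omega$ there is a unit vector $\xi$ such that $C(y,\xi,\eps)\subset\Omega$ for all $y\in\overline\Omega\cap B(x,\eps)$. (Remark \ref{rem:conv} explains why the cone must be taken open.)

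We keep the assumptions of \cite{EKV} and their labels.
\begin{itemize}
\item[(A1)] The set $D\subset\R^d$, $d\ge2$, is open and bounded.
\item[(A2)] The numbers $0<\alpha<\beta$, $0<q_\alpha<V$ and $\eps>0$ are given.
\item[(A3)] $\Gamma_0=M\setminus\partial M$, where $M\subset\overline D$ is a nonempty compact Lipschitz manifold of dimension $d-1$ with boundary $\partial M$.
\item[(A5)] For $\gamma\in\{\alpha,\beta\}$, $g_\gamma:D\times\R^m\to\R$ is a Carath\'eodory function and
\[
|g_\gamma(x,\vu)|\le\varphi_\gamma(x)+\psi_\gamma(x)|\vu|^q,\qquad
\varphi_\gamma\in\LL^{s_1}(D),\quad\psi_\gamma\in\LL^{s_2}(D).
\]
Here $q\ge1$, $s_1,s_2>1$ and $\frac1{s_2}+\frac q{q^*}<1$, where $q^*=\frac{2d}{d-2}$ for $d>2$ and $q^*=\infty$ for $d=2$.
\item[(A6)] The sets $Q_1,Q_2\subseteq\overline D$ are compact and disjoint, and $\overline{\Gamma_0}\setminus(Q_1\cup Q_2)=\Gamma_0$.
\end{itemize}
The class $\lO'$ of \emph{admissible domains} consists of all connected open sets $\Omega\subseteq D$ with the $\eps$-cone property such that $|\Omega|=V$ and $\partial\Omega\setminus(Q_1\cup Q_2)=\Gamma_0$. By (A6), the last condition is equivalent to
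\begin{equation}\label{sandwich}
\overline{\Gamma_0}\subseteq\partial\Omega\subseteq\overline{\Gamma_0}\cup Q_1\cup Q_2 .
\end{equation}
The free parts of the boundary are $\Gamma_j=\partial\Omega\cap Q_j$, $j=1,2$. The set of \emph{admissible designs} is
\[
\lA'=\Bigl\{(\Omega,\theta,\mA):\Omega\in\lO',\ \theta\in\LL^\infty(\Omega;[0,1]),\ \int_\Omega\theta\,dx=q_\alpha,\ \mA\in\lK(\theta)\text{ a.e.}\Bigr\},
\]
with $\mA$ measurable. The remaining assumptions are:
\begin{itemize}
\item[(A4$'$)] The class $\lO'$ is nonempty.
\item[(H3)] Each $h_i$ is the trace on $\Gamma_0$ of a function $H_i\in\HH^1(D)$ that vanishes on $Q_1$.
\end{itemize}

We quote two classical results. The first is due to Chenais \cite{Chenais}; see \cite[Theorems 2.4.7 and 2.4.10]{HP18}.

\begin{prop}\label{prop:dom}
A bounded open set with the $\eps$-cone property has a Lipschitz boundary, with constants depending only on $\eps$. Every sequence of nonempty open subsets of $D$ with this property has a subsequence $(\Omega_n)$ converging to an open set $\Omega\subseteq D$ with the same property, in the following sense:
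\begin{itemize}
\item[\rm a)] $\chi_{\Omega_n}\to\chi_\Omega$ in $\LL^1(D)$;
\item[\rm b)] each compact subset of $\Omega$ lies in $\Omega_n$ for all large $n$;
\item[\rm c)] $\overline{\Omega_n}\to\overline\Omega$ and $\partial\Omega_n\to\partial\Omega$ in the Hausdorff distance.
\end{itemize}
\end{prop}

The second is the compactness of composites under H-convergence, due to Murat and Tartar; see \cite[Subsections 1.2.4 and 2.1.2, Proposition 1.2.19]{All02} and \cite[Chapters 6 and 10]{Tar09}.

\begin{prop}\label{prop:H}
Let $\theta_n\in\LL^\infty(D;[0,1])$ and $\mA_n\in\lK(\theta_n)$ a.e.\ in $D$. There are $\theta\in\LL^\infty(D;[0,1])$ and $\mA\in\lK(\theta)$ a.e.\ such that, along a subsequence, $\theta_n\rightharpoonup\theta$ weakly-$*$ in $\LL^\infty(D)$ and $\mA_n$ H-converges to $\mA$. In particular, if $U\Subset D$ is a ball, $f\in\LL^2(U)$, $u_n\rightharpoonup u$ in $\HH^1(U)$ and $-\dv(\mA_n\nabla u_n)=f$ in $U$, then $\mA_n\nabla u_n\rightharpoonup\mA\nabla u$ in $\LL^2(U;\R^d)$.
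\end{prop}

Beyond these, we use only textbook facts about $\HH^1$ on a \emph{single} bounded Lipschitz domain \cite[Chapter 1]{Grisvard}: smooth approximation, extension, Rellich's theorem, traces, Green's formula, and the fact that $\HH^1_0$ is the kernel of the trace.

For $\Omega\in\lO'$ we have $\Gamma_0\cup\Gamma_1=\partial\Omega\setminus Q_2$, so the variational space for \eqref{state} is
\[
W(\Omega)=\{w\in\HH^1(\Omega):w=0\text{ on }\partial\Omega\setminus Q_2\}.
\]
As in \cite{EKV}, the state is defined by
\begin{equation}\label{weak}
u_i\in H_i+W(\Omega),\qquad
\int_\Omega\mA\nabla u_i\cdot\nabla w\,dx=\int_\Omega f_iw\,dx\quad\text{for all }w\in W(\Omega).
\end{equation}
The set $\Gamma_0$ is nonempty and relatively open in $\partial\Omega$, so it has positive surface measure. Since $\Omega$ is connected, it follows that
\begin{equation}\label{const}
w\in W(\Omega),\ \nabla w=0\quad\Longrightarrow\quad w=0 .
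\end{equation}
Thus Poincar\'e's inequality holds on $W(\Omega)$, and \eqref{weak} has exactly one solution.

\subsection{Sobolev spaces on varying domains}\label{sec:spaces}

We introduce the space of test functions common to all admissible domains,
\[
X=\{z\in\HH^1(\R^d):z|_{\Omega'}\in W(\Omega')\text{ for every }\Omega'\in\lO'\}.
\]
The following lemma carries all the information we need about the boundary conditions.

\begin{lemma}\label{lem:W}
Let $\Omega\in\lO'$.
\begin{itemize}
\item[\rm i)] A function $w\in\HH^1(\Omega)$ belongs to $W(\Omega)$ if and only if
\begin{equation}\label{green}
\int_\Omega w\dv\Phi+\nabla w\cdot\Phi\,dx=0\quad\text{for all }\Phi\in\Cc(\R^d\setminus Q_2;\R^d).
\end{equation}
\item[\rm ii)] $W(\Omega)=\HH^1_0(\Omega)+X|_\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
i) By Green's formula, the integral equals $\int_{\partial\Omega}w\,\Phi\cdot\nu\,dS$. So \eqref{green} says that the vector measure $w\nu\,dS$ vanishes on the open set $\R^d\setminus Q_2$, that is, $w=0$ a.e.\ on $\partial\Omega\setminus Q_2$.

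ii) The inclusion $\supseteq$ is clear. Let $w\in W(\Omega)$, and extend it in any way to $\widehat w\in\HH^1(\R^d)$. Choose $\zeta\in\Cc(\R^d)$ with $\zeta=0$ on $Q_1$ and $\zeta=1$ on $Q_2$, and write
\[
w=(1-\zeta)w+(\zeta\widehat w)|_\Omega .
\]
The first term has zero trace on all of $\partial\Omega$, so it lies in $\HH^1_0(\Omega)$. Now let $\Omega'\in\lO'$. The trace of $\zeta\widehat w$ on $\partial\Omega'\cap Q_1$ is zero because of the factor $\zeta$. The traces of $\widehat w$ on $\Gamma_0$ taken from $\Omega'$ and from $\Omega$ coincide, since this is true for smooth functions and these are dense in $\HH^1(\R^d)$. Hence $\zeta\widehat w$ vanishes on $(\partial\Omega'\cap Q_1)\cup\Gamma_0=\partial\Omega'\setminus Q_2$. This shows that $\zeta\widehat w\in X$.
\end{proof}

Next comes Sobolev's inequality \cite[Theorem 4.12]{AF03}. We recall its classical proof, which shows that the constant does not depend on the domain.

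\begin{lemma}\label{lem:sob}
For $2\le r<q^*$ there is $c=c(d,\eps,r)$ such that $\|u\|_{\LL^r(\Omega)}\le c\|u\|_{\HH^1(\Omega)}$ for all $\Omega\in\lO'$ and $u\in\HH^1(\Omega)$.
\end{lemma}

\begin{proof}
We may assume that $u$ is smooth on $\overline\Omega$. Every $y\in\Omega$ is the vertex of a cone $C(y,\xi,\eps)\subset\Omega$; if $y$ is at distance at least $\eps$ from $\partial\Omega$, any $\xi$ will do. For each direction $\omega$ of this cone, integrate the derivative of $t\mapsto(1-t/\eps)u(y+t\omega)$ over $(0,\eps)$. Averaging over $\omega$ gives
\[
|u(y)|\le c(d,\eps)\int_{\Omega\cap B(y,\eps)}\frac{|u(z)|+|\nabla u(z)|}{|y-z|^{d-1}}\,dz .
\]
Let $\frac1p=\frac12+\frac1r$. The condition $r<q^*$ means that $(d-1)p<d$, so $|z|^{1-d}$ belongs to $\LL^p(B(0,\eps))$. Young's convolution inequality gives the claim.
\end{proof}

From now on, \emph{a function on an admissible domain and its gradient are each extended to $D$ by zero}. Thus $\nabla u$ denotes the extension of the gradient, and no differentiability across the boundary is claimed. If $\chi_{\Omega_n}\to\chi_\Omega$ in $\LL^1(D)$, and $(F_n)$ is bounded in $\LL^2(D)$ with $F_n=0$ outside $\Omega_n$, then
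\begin{equation}\label{outside}
\|F_n\|_{\LL^1(D\setminus\Omega)}\le|\Omega_n\setminus\Omega|^{1/2}\|F_n\|_{\LL^2(D)}\to0 .
\end{equation}
In particular, every weak cluster point of $(F_n)$ vanishes outside $\Omega$.

\begin{lemma}\label{lem:comp}
Let $\Omega_n,\Omega\in\lO'$ satisfy {\rm a)} and {\rm b)} of Proposition \ref{prop:dom}, and let $H\in\HH^1(D)$. Suppose that $u_n\in H+W(\Omega_n)$ and $\sup_n\|u_n\|_{\HH^1(\Omega_n)}<\infty$. Then there is $u\in H+W(\Omega)$ such that, along a subsequence,
\[
u_n\to u\ \text{ in }\LL^r(D)\text{ for all }1\le r<q^*,\qquad
\nabla u_n\rightharpoonup\nabla u\ \text{ in }\LL^2(D;\R^d).
\]
\end{lemma}

\begin{proof}
Along a subsequence, $(u_n,\nabla u_n)$ converges weakly in $\LL^2$ to a pair $(u,G)$, which vanishes outside $\Omega$ by \eqref{outside}. Any ball $U\Subset\Omega$ lies in $\Omega_n$ for large $n$. Hence $u_n\rightharpoonup u$ in $\HH^1(U)$ and, by Rellich's theorem, $u_n\to u$ in $\LL^2(U)$. It follows that $u\in\HH^1(\Omega)$, $G=\nabla u$ and, using \eqref{outside} again, $u_n\to u$ in measure on $D$. By Lemma \ref{lem:sob}, $(u_n)$ is bounded in $\LL^r(D)$ for every $r<q^*$, so Vitali's theorem gives convergence in all these spaces.

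Finally, \eqref{green} holds for $u_n-H$ on $\Omega_n$. For fixed $\Phi$, the terms containing $u_n$ pass to the limit by weak convergence, and those containing $H$ by a). So \eqref{green} holds for $u-H$ on $\Omega$, and $u-H\in W(\Omega)$.
\end{proof}

\subsection{General boundary conditions}\label{sec:gen}

We can now prove \cite[Theorem 2.9]{EKV}.

\begin{theorem}\label{tm:main}
Assume {\rm(A1)--(A3)}, {\rm(A4$'$)}, {\rm(A5)}, {\rm(A6)} and {\rm(H3)}. Then the functional \eqref{cost}, with the state given by \eqref{weak}, attains its minimum on $\lA'$.
\end{theorem}

\begin{proof}
The set $\lA'$ is nonempty by (A4$'$). Let $(\Omega_n,\theta_n,\mA_n)$ be a minimizing sequence, with states $\vu^n$. Subsequences are not relabeled.

\medskip
\noindent\textbf{Step I. The limit design.}
Extend $(\theta_n,\mA_n)$ to $D$ by $(0,\beta\mI)$, and let $\Omega$, $\theta$, $\mA$ be the limits provided by Propositions \ref{prop:dom} and \ref{prop:H}. Property a) gives $|\Omega|=V$. By c), the inclusions \eqref{sandwich} persist in the limit and $\overline\Omega$ is connected. A bounded Lipschitz open set has finitely many components, with disjoint closures, so $\Omega$ is connected too. By \eqref{outside}, $\theta=0$ outside $\Omega$, whence $\int_\Omega\theta\,dx=\lim_n\int_D\theta_n\,dx=q_\alpha$. Thus $(\Omega,\theta,\mA)\in\lA'$.

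\medskip
\noindent\textbf{Step II. The states are bounded.}
Fix $i$ and write $u_n,f,H$ for $u^n_i,f_i,H_i$. Put $v_n=u_n-H|_{\Omega_n}\in W(\Omega_n)$ and $t_n=\|v_n\|_{\HH^1(\Omega_n)}$. Testing \eqref{weak} with $v_n$ gives
\[
\alpha\|\nabla v_n\|^2_{\LL^2}\le\int_{\Omega_n}fv_n-\mA_n\nabla H\cdot\nabla v_n\,dx
\le\bigl(\|f\|_{\LL^2(D)}+\beta\|H\|_{\HH^1(D)}\bigr)\,t_n .
\]
Suppose that $t_n\to\infty$ along a subsequence. Then $w_n=v_n/t_n$ satisfies $\|\nabla w_n\|_{\LL^2}\to0$, and hence $\|w_n\|_{\LL^2}\to1$. Lemma \ref{lem:comp}, with $0$ in place of $H$, yields $w\in W(\Omega)$ with $\nabla w=0$ and $\|w\|_{\LL^2}=1$. This contradicts \eqref{const}.

So $(t_n)$ is bounded, and Lemma \ref{lem:comp} applies to $(u_n)$. Let $u\in H+W(\Omega)$ be the limit.

\medskip
\noindent\textbf{Step III. The limit is the state.}
The fluxes $\mA_n\nabla u_n$ are bounded in $\LL^2(D;\R^d)$. Any weak cluster point vanishes outside $\Omega$ by \eqref{outside}, and equals $\mA\nabla u$ on every ball $U\Subset\Omega$ by b) and Proposition \ref{prop:H}. Therefore $\mA_n\nabla u_n\rightharpoonup\mA\nabla u$ in $\LL^2(D;\R^d)$. Together with a), this gives, for every $z\in\HH^1(\R^d)$,
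\[
\int_\Omega\mA\nabla u\cdot\nabla z-fz\,dx=\lim_n\int_{\Omega_n}\mA_n\nabla u_n\cdot\nabla z-fz\,dx .
\]
The integral on the right is zero for all $n$ if $z\in X$, and for large $n$ if $z\in\Cc(\Omega)$. By Lemma \ref{lem:W}\,ii), these two kinds of functions span a dense subspace of $W(\Omega)$. Hence $u$ solves \eqref{weak} for the limit design.

Carrying out Steps II and III for $i=1,\dots,m$ in turn, we find that $\vu^n\to\vu$ in $\LL^r(D;\R^m)$ for all $r<q^*$, where $\vu$ is the state of $(\Omega,\theta,\mA)$.

\medskip
\noindent\textbf{Step IV. The costs converge.}
By (A5), there is $r<q^*$ with $\frac1{s_2}+\frac qr=1$. Along a further subsequence, $\vu^n\to\vu$ a.e.\ and $|\vu^n|\le b$ for some $b\in\LL^r(D)$. The function $|\varphi_\gamma|+|\psi_\gamma|b^q$ is integrable by H\"older's inequality. By dominated convergence, $g_\gamma(\cdot,\vu^n)\to g_\gamma(\cdot,\vu)$ in $\LL^1(D)$. Since $\theta_n\rightharpoonup\theta$ and $\chi_{\Omega_n}\rightharpoonup\chi_\Omega$ weakly-$*$ in $\LL^\infty(D)$,
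\[
\JJ(\Omega_n,\theta_n,\mA_n)=\int_D\theta_n\,g_\alpha(x,\vu^n)+(\chi_{\Omega_n}-\theta_n)\,g_\beta(x,\vu^n)\,dx
\longrightarrow\JJ(\Omega,\theta,\mA).
\]
So the infimum is finite and is attained at $(\Omega,\theta,\mA)$.
\end{proof}

\subsection{Remarks on the assumptions}\label{sec:rem}

\begin{remark}\label{rem:less}
The proof uses (A3) only through $\Gamma_0\ne\emptyset$. In particular, the edge of $\Gamma_0$ need not be regular; in \cite{EKV} its regularity is needed to apply the density theorem of \cite{Bern}. The proof also allows $s_1=1$, and arbitrary functions $H_i\in\HH^1(D)$ in \eqref{weak}.
\end{remark}

\begin{remark}
Let $\lO$ be defined like $\lO'$, with $\Gamma_0\subseteq\partial\Omega$ in place of \eqref{sandwich}, and assume that it is nonempty. Theorems 2.3 and 2.5 of \cite{EKV} concern this class, with a pure Dirichlet and a pure Neumann condition on $\partial\Omega\setminus\Gamma_0$. As observed in \cite[Remark 2.10]{EKV}, they are the cases $(Q_1,Q_2)=(Q,\emptyset)$ and $(\emptyset,Q)$ of the general result, for a suitable $Q$.

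One can take for $Q$ the closure of $\bigcup_{\Omega\in\lO}(\partial\Omega\setminus\Gamma_0)$. It contains $\partial M$, so both (A6) and $\lO'=\lO$ follow once we check that $Q\cap\Gamma_0=\emptyset$. Let $x\in\Gamma_0$. The boundaries are uniformly Lipschitz, so there is $\rho>0$, independent of $\Omega\in\lO$, such that $\partial\Omega\cap B(x,\rho)$ lies in a connected piece of graph $P\subseteq\partial\Omega\setminus\partial M$. The set $P\cap\Gamma_0=P\cap M$ is closed in $P$, and it is open in $P$ by invariance of domain. Hence $P\subseteq\Gamma_0$, and $x\notin Q$.
\end{remark}

\begin{remark}\label{rem:conv}
Two conventions are needed for the statement itself, whichever proof is used.

The vanishing in (H3) is stated almost everywhere in \cite{EKV}, and is used there to conclude that $H_i$ has zero trace on $\Gamma_1$. If $Q_1$ is thin, for instance a null set, it has to be understood in this trace sense. Its only role is to make \eqref{weak} the weak form of \eqref{state}.

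The cone in \cite{EKV} is written with a non-strict angular inequality, but its lateral surface has to be disregarded. Suppose it were included. Let $d=2$ and $\eps<\pi/8$, and let $T$ be a large right triangle with angle $2\eps$ at the vertex opposite the side $\Gamma_0$. Then $T\notin\lO$, whereas the triangles obtained by moving that vertex slightly, parallel to $\Gamma_0$ and so as to widen the angle, belong to $\lO$ for $V=|T|$ and $D$ large. For $g_\alpha=g_\beta=-\chi_T$ the infimum $-V$ would not be attained.

Our proof meets this convention only in Proposition \ref{prop:dom}, in the assertion that the limit keeps the same $\eps$. For open cones this follows directly from c). Given $x\in\partial\Omega$, take $x_n\in\partial\Omega_n$ tending to $x$, with axes $\xi_n\to\xi$ along a subsequence. Given $y\in\overline\Omega\cap B(x,\eps)$, take $y_n\in\overline{\Omega_n}$ tending to $y$. Each $z\in C(y,\xi,\eps)$ is the centre of a fixed ball contained in $C(y_n,\xi_n,\eps)\subset\Omega_n$ for large $n$. Hence $z\in\overline\Omega\setminus\partial\Omega=\Omega$.
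\end{remark}

\end{document}
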